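\documentclass[reqno]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\w}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\Trig}{\operatorname{Trig}}

\begin{document}

\title[Exponents of stable sampling in a union of subspaces]
{The Exponents of Stable Sampling in a Union of Shift-Invariant Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a single shift-invariant space with well localized frame generators, a sampling operator that is stable in one $L^p$ norm is stable in all of them. We ask what remains of this principle on a union of such spaces, and we determine all the sets of exponents that occur. Apart from $[1,\infty]$, they are the $F_\sigma$ subsets of $[1,\infty)$ that contain $2$ or lie below $2$. For band-limited generators there is exactly one more restriction: stability for some $p<2$ implies stability on $[p,2]$. Every admissible set is attained by two spaces with orthonormal Schwartz generators, sampled on a uniform grid. For instance, the samples $f(k/2)$ can be stable in $L^p$ precisely when $p$ is prime. This behavior requires the sum of the two spaces to be non-closed.
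\end{abstract}

\maketitle

\section{Introduction}

In the sampling model of Lu and Do \cite{LD08}, the signal is known to lie in one of several subspaces, but we are not told in which. Stability on the union is then the same as uniform stability on the sums of two of its members. Anastasio and Cabrelli \cite{AC09} developed this theory for shift-invariant spaces (SISs) described by frames. They stressed that the sum of two SISs need not be closed, and they obtained a stability criterion in $L^2(\R^n)$ by passing to the closure of the sum. Related work in the Hilbert space setting includes \cite{KKL06}, \cite{Eld09} and \cite{SKS22}.

Errors are often measured in other $L^p$ norms. For a single space this makes no difference. If the frame generators and the sampling functions are well localized, stability for one $p\in[1,\infty]$ implies stability for all $p$. Versions of this principle, which rests on Wiener's lemma, were proved by Aldroubi, Sun and Tang \cite{AST01,AST05}, and for irregular samples by Aldroubi, Baskakov and Krishtal \cite{ABK08} and by Gr\"ochenig, Romero and St\"ockler \cite{GRS18}. These results apply to a closed sum of two such spaces. They do not cover a sum that is not closed, since the joint generators are then no longer a frame. This leads to the question of the present article:
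\begin{quote}
\emph{For which sets $P\subseteq[1,\infty]$ is there a sampling operator on a union of well localized SISs that is stable in $L^p$ exactly when $p\in P$?}
\end{quote}

We give a complete answer. The set $P$ must be an $F_\sigma$ set. Stability for $p=\infty$ implies stability for every $p$, and stability for some $p>2$ implies stability for $p=2$. There are no other restrictions, even for two spaces that are each generated by one Schwartz function with orthonormal translates. For a natural class of unions, which includes the finite unions with band-limited or compactly supported generators, exactly one more rule appears: stability for some $p<2$ implies stability on $[p,2]$. All the sets that obey this rule too are attained with band-limited generators, at the minimal sampling rate of \cite{LD08,AC09}. Thus $P$ can be the set of primes, the set of rational numbers $p\geq2$, or $[1,\infty)\setminus\{4\}$.

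Some related phenomena are known. For Paley--Wiener spaces, whose generators are poorly localized, the dependence of stable sampling on $p$ was connected with Fourier multipliers by Matei, Meyer and Ortega-Cerd\`a \cite{MMO14}. The closest precedents for irregular sets of exponents concern the Hardy spaces $H^p(\T^\infty)$. Brevig, Ortega-Cerd\`a and Seip \cite{BOS21} found an operator on these spaces that is bounded only for $p=2,4,\dots,2k$. Recently Andersson \cite{And26} showed that the exponents for which an operator on $H^p(\T^\infty)$ is bounded can be prescribed with great freedom. We do not use these constructions. In our problem the inequality is invariant under translations and involves finitely many sequences of samples, and this is what forces the rules above. The main work is to produce \emph{scalar multipliers} whose norm is large on a given interval of exponents and small on both sides of it.

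Several of our tools are borrowed. Changing the exponent by means of Gaussian and stable variables goes back to Marcinkiewicz and Zygmund \cite{MZ39} and Herz \cite{Her71}. Amplifying a norm by tensor powers is standard, and underlies the example in \cite{BOS21}. We use Bourgain's $\Lambda(p)$ sets \cite{Bou89}, which have served before to build multipliers (see the appendix of \cite{GS08}), and a transference argument in the spirit of de Leeuw \cite{dL65}.

Section \ref{prelim} fixes the notation and lists the results that we quote. In Section \ref{main} we state the two characterizations and prove that their conditions are necessary. Section \ref{finite} deals with multipliers on finite-dimensional spaces. In Section \ref{two} we assemble these multipliers into a pair of SISs and finish the proofs. Section \ref{closed} shows that the exponent plays no role when the sums are closed, or when $n=1$ and the generators decay exponentially. It ends with a compactly supported example in the plane.

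\section{Preliminaries}\label{prelim}

We write $e(x)=e^{2\pi ix}$, $\hat f(\w)=\int f(x)e(-\w\cdot x)\,dx$, $t_kf=f(\cdot-k)$ and $Q=[0,1)^n$. The \emph{spectrum} of a function is the support of its Fourier transform. The torus $\T^d=\R^d/\Z^d$ carries its probability measure. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

The Wiener amalgam space $W$ consists of the functions on $\R^n$ with
$\|f\|_W=\sum_{k\in\Z^n}\|f\|_{L^\infty(Q+k)}<\infty$.

\begin{definition}
For a finite set $\Phi=\{\phi_j\}\subseteq W$, the \emph{analysis} and \emph{synthesis} operators are
$$B_\Phi f=\{\langle f,t_k\phi_j\rangle\}_{j,\,k\in\Z^n},\qquad B_\Phi^*c=\sum_{j,k}c_{j,k}\,t_k\phi_j .$$
For $1\le p\le\infty$ we put $S^p(\Phi)=B_\Phi^*(\ell^p)$.
\end{definition}

The operators $B_\Phi:L^p\to\ell^p$ and $B_\Phi^*:\ell^p\to L^p$ are bounded for all $p$ (see \cite{AG01}). The space $S^2(\Phi)$ is closed if and only if the integer translates of $\Phi$ form a frame sequence, and in that case it is the SIS generated by $\Phi$.

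We will use two classical inequalities, due to Plancherel and P\'olya and to Bernstein.

\begin{proposition}\label{band}
Let $1\le p\le\infty$ and $f\in L^p(\R)$.
\begin{enumerate}
\item[i)] If the spectrum of $f$ lies in a compact interval $J$ of length less than $\nu$, then $\|\{f(x+k/\nu)\}_{k\in\Z}\|_p\asymp\|f\|_p$ for every $x$, with constants depending only on $J$ and $\nu$.
\item[ii)] If the spectrum of $f$ lies in $[-\delta,\delta]$, then $\|f(\cdot+s)-f\|_p\le2\pi\delta|s|\,\|f\|_p$.
\end{enumerate}
\end{proposition}

We also need two facts from probability. The first describes the isotropic $q$-stable variables, which are Gaussian for $q=2$ (see \cite{ST94}). The second follows from Khintchine's inequality by symmetrization.

\begin{proposition}\label{prob}
\begin{enumerate}
\item[i)] Let $1\le p<q\le2$, or $q=2<p<\infty$. There are independent complex random variables $\xi_k$, $k\in\Z^n$, such that $\EE|\sum a_k\xi_k|^p=\|a\|_q^p$ for every finitely supported $a$.
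\item[ii)] Let $1\le q<\infty$. If $X_j$ are independent, have mean zero and satisfy $|X_j|\le a_j$, then $(\EE|\sum X_j|^q)^{1/q}\le C_q(\sum a_j^2)^{1/2}$.
\end{enumerate}
\end{proposition}

Finally, we quote the existence of a $\Lambda(r)$ set that is not a $\Lambda(q)$ set for any $q>r$.

\begin{theorem}[Bourgain \cite{Bou89}]\label{bourgain}
For every $r\in(2,\infty)$ there are a set $\Sigma\subseteq\Z$ and a constant $\kappa$ with the following properties. Every trigonometric polynomial $D$ with spectrum in $\Sigma$ satisfies $\|D\|_r\le\kappa\|D\|_1$. For each $q>r$, the quotient $\|D\|_q/\|D\|_2$ is unbounded over these polynomials.
\end{theorem}

\section{The exponents of the sampling operator}\label{main}

A \emph{union} $\chi$ is given by finite sets $\Phi_\gamma\subseteq W$, where $\gamma$ runs over an arbitrary index set $\Gamma$. Its signals in $L^p$ form the set
$$\chi^p:=\bigcup_{\gamma\in\Gamma}S^p(\Phi_\gamma).$$
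The \emph{sampling operator} of a finite set $\Psi\subseteq W$ is $A=B_\Psi$.

\begin{definition}
The operator $A$ is \emph{$p$-stable} on $\chi$ if there is a constant $C$ such that
$$\|f_1-f_2\|_p\le C\,\|Af_1-Af_2\|_p\qquad\forall\,f_1,f_2\in\chi^p .$$
We denote by $\PP(\chi,\Psi)$ the set of all $p\in[1,\infty]$ for which this holds.
\end{definition}

The reverse inequality is automatic, so $2$-stability is the stability of \cite{LD08,AC09}.

\begin{definition}
A union $\chi$ is \emph{regular} if $\PP(\chi,\Theta)=[1,\infty]$ for some finite set $\Theta\subseteq W$.
\end{definition}

If all the generators have their spectrum in one compact set, the union is regular, because we can sample on a fine grid. A finite union with compactly supported generators is also regular. In that case the functions $\mathbf 1_Q\,t_k\phi$ span a finite-dimensional space, and we take for $\Theta$ an orthonormal basis of it.

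\subsection{The characterization}

These are the main results of the article.

\begin{theorem}\label{thmA}
Let $n\geq1$ and $P\subseteq[1,\infty]$. There exist a union $\chi$ and a finite set $\Psi\subseteq W$ with $\PP(\chi,\Psi)=P$ if and only if
\begin{enumerate}
\item[a)] $P$ is an $F_\sigma$ set,
\item[b)] if $\infty\in P$, then $P=[1,\infty]$, and
\item[c)] if $P$ meets $(2,\infty)$, then $2\in P$.
\end{enumerate}
In this case we can take for $\chi$ two spaces, each generated by one Schwartz function with orthonormal translates, and for $\Psi$ three Schwartz functions. If $n=1$, we can arrange that $Af=\{f(k/3)\}_{k\in\Z}$ on $\chi$.
\end{theorem}

\begin{theorem}\label{thmB}
Let $n\geq1$ and $P\subseteq[1,\infty]$. There exist a regular union $\chi$ and a finite set $\Psi\subseteq W$ with $\PP(\chi,\Psi)=P$ if and only if $P$ satisfies \textup{a), b), c)} and
\begin{enumerate}
\item[d)] if $p\in P$ and $p<2$, then $[p,2]\subseteq P$.
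\end{enumerate}
In this case we can take for $\chi$ two spaces, each generated by one band-limited Schwartz function with orthonormal translates, and for $\Psi$ two Schwartz functions. If $n=1$, we can arrange that $Af=\{f(k/2)\}_{k\in\Z}$ on $\chi$.
\end{theorem}

We prove the necessity now. The sufficiency is proved at the end of Section \ref{two}.

\subsection{The necessary conditions}

\begin{proposition}\label{nec}
The set $P=\PP(\chi,\Psi)$ always satisfies \textup{a), b)} and \textup{c)}. If $\chi$ is regular, it also satisfies \textup{d)}.
\end{proposition}

\begin{proof}
Let $\DD$ be the union, over $\gamma,\theta\in\Gamma$, of the linear spans of the integer translates of $\Phi_\gamma\cup\Phi_\theta$. If $f\in\DD$, every finite combination of integer translates of $f$ is in $\DD$. For $p<\infty$ the finitely supported sequences are dense in $\ell^p$, so $p\in P$ if and only if, for some $C$,
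\begin{equation}\label{onD}
\|f\|_p\le C\|Af\|_p\qquad\forall\,f\in\DD .
\end{equation}

For fixed $f\in\DD$ we have $f\in L^1\cap L^\infty$ and $Af\in\ell^1$, so both sides of (\ref{onD}) are continuous in $p$. Hence the set of $p\in[1,\infty)$ for which (\ref{onD}) holds with a given $C\in\N$ is closed in $[1,\infty)$. This proves a).

Suppose that $\infty\in P$, and let $f\in\DD$ and $p<\infty$. We apply the stability to $\sum a_kf(\cdot+k)$, with $a$ finitely supported. By H\"older's inequality,
$$\Big|\sum_ka_kf(x+k)\Big|\le C\sup_{i,j}\Big|\sum_ka_k\langle f,t_{j+k}\psi_i\rangle\Big|\le C\|a\|_{p'}\|Af\|_p\quad\text{for a.e. }x .$$
Letting $a$ run over the sequences with rational real and imaginary parts, we get $\|\{f(x+k)\}_k\|_p\le C\|Af\|_p$ for a.e.\ $x$. Integrating the $p$th power over $Q$ gives (\ref{onD}). This proves b).

Now let $p\in P$, and let $q$ and $\xi_k$ be as in part i) of Proposition \ref{prob}. Put $Q_N=\{1,\dots,N\}^n$, and for $u\in\ell^1(\Z^n)$ define
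$$\|u\|_{(N)}^p:=N^{-n}\,\EE\Big\|\sum_{k\in Q_N}\xi_ku(\cdot-k)\Big\|_p^p
=N^{-n}\sum_{j\in\Z^n}\Big(\sum_{k\in Q_N}|u(j-k)|^q\Big)^{p/q}.$$
The seminorm $\|\cdot\|_{(N)}$ equals $1$ on the standard unit vectors, so $\|u\|_{(N)}\le\|u\|_1$. The last expression shows that $\|u\|_{(N)}\to\|u\|_q$ for finitely supported $u$. The same then holds for all $u\in\ell^1$.

Given $f\in\DD$, we apply (\ref{onD}) to $F_N=\sum_{k\in Q_N}\xi_kt_kf$, take the expectation of the $p$th powers and divide by $N^n$. Since $\|\{f(x+k)\}_k\|_1\le\|f\|_W$, dominated convergence gives
$$\int_Q\|\{f(x+k)\}_k\|_q^p\,dx\le C^p\sum_{\psi\in\Psi}\|\{\langle f,t_k\psi\rangle\}_k\|_q^p\le C^p\,\#\Psi\,\|Af\|_q^p .$$
If $q=2<p$, the left side is at least $\|f\|_2^p$. This proves c).

Finally, let $p<q\le2$ and suppose that $\PP(\chi,\Theta)=[1,\infty]$. The same limit, applied to $\|B_\Theta F_N\|_p\le C'\|AF_N\|_p$, gives $\|B_\Theta f\|_q\le C''\|Af\|_q$ on $\DD$. Since $B_\Theta$ is $q$-stable, so is $A$. This proves d).
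\end{proof}

\section{Multipliers on finite-dimensional subspaces}\label{finite}

\begin{definition}
A \emph{finite multiplier} is a function $m:\Lambda\to\C$ on a nonempty finite set $\Lambda\subseteq\Z^d$, for some $d$. Let $\Trig_\Lambda$ be the space of trigonometric polynomials on $\T^d$ with spectrum in $\Lambda$. We put
$$T_mF(x)=\sum_{\lambda\in\Lambda}m(\lambda)\hat F(\lambda)e(\lambda\cdot x),\qquad
[m]_p=\max_{0\ne F\in\Trig_\Lambda}\frac{\|T_mF\|_p}{\|F\|_p}.$$
\end{definition}

If $m^{\otimes k}$ denotes the product multiplier on $\Lambda^k$, then
\begin{equation}\label{basic}
[m]_2=\max|m|,\qquad[m^{\otimes k}]_p=[m]_p^k,\qquad[m]_p\le[m]_\infty .
\end{equation}
For the second formula, apply $T_m$ in one variable at a time, and test on product functions. For the third, note that $|(T_mF*G)(0)|\le[m]_\infty\|F*G\|_\infty\le[m]_\infty\|F\|_p\|G\|_{p'}$ for every $G\in L^{p'}(\T^d)$.

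The purpose of this section is to prove the following.

\begin{theorem}\label{peak}
Let $[q_1,q_2]\subseteq[1,\infty)\setminus\{2\}$, $\sigma>0$ and $1\le L,M<\infty$. There is a finite multiplier $m$ such that
\begin{enumerate}
\item[i)] $[m]_p\geq L$ for $q_1\le p\le q_2$,
\item[ii)] $[m]_p\le1/L$ for $q_2+\sigma\le p\le M$, and
\item[iii)] if $q_1>2$, also $[m]_p\le1/L$ for $1\le p\le q_1-\sigma$.
\end{enumerate}
\end{theorem}

We first find a multiplier whose norm decreases as $p$ grows. We then remove its effect on the small exponents.

\subsection{A norm that decreases with the exponent}

For $u,t\geq0$ let
$$H_p(u,t)=\int_0^1|u+te(y)|^p\,dy-u^p .$$

\begin{lemma}\label{H}
We have $H_p(u,\rho t)\le\rho H_p(u,t)$ for $0\le\rho\le1$. For each $M<\infty$ there is $\beta\geq1$ such that
$$\beta^{-1}t^2(u+t)^{p-2}\le H_p(u,t)\le\beta\,t^2(u+t)^{p-2}\qquad(1\le p\le M,\ u\geq0,\ t>0).$$
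\end{lemma}

\begin{proof}
The function $H_p(u,\cdot)$ is convex and vanishes at $0$, which gives the first claim. For $0<t<u$, Parseval's identity for $(1+(t/u)e(y))^{p/2}$ gives
$$H_p(u,t)=u^p\sum_{j\geq1}\binom{p/2}{j}^2(t/u)^{2j}>0 .$$
By convexity, and since $H_p(0,t)=t^p$, we have $H_p(u,t)>0$ whenever $t>0$. So $t^{-2}H_p(1-t,t)$ extends to a positive continuous function of $(p,t)\in[1,M]\times[0,1]$, with value $p^2/4$ at $t=0$. The estimate follows by compactness and homogeneity.
\end{proof}

\begin{lemma}\label{decreasing}
Let $[q_1,q_2]\subseteq[1,M]\setminus\{2\}$. There are $c,C>0$ such that for every $0<h\le1/4$ there is a finite multiplier $m_h$ with $[m_h]_2=1$ and
$$[m_h]_p^p\le1+Ch^{p+1}\quad(1\le p\le M),\qquad[m_h]_p^p\geq1+ch^{p+1}\quad(q_1\le p\le q_2).$$
\end{lemma}

\begin{proof}
Put $\rho=2^{-M}\beta^{-2}$. We consider the functions on $\T^2$ of the form
$$F(x,y)=f(x)+g(x)e(y),\qquad f(x)=a+b\,e(x),\quad g\in L^\infty(\T),$$
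and the operator
$$TF(x,y)=f(x+h)+\rho\,g(x)e(y).$$
It multiplies the frequency $(0,0)$ by $1$, the frequency $(1,0)$ by $e(h)$, and each frequency $(j,1)$ by $\rho$. Write $u=|f(x)|$, $v=|f(x+h)|$ and $t=|g(x)|$. Since $\int u^p=\int v^p$,
\begin{equation}\label{gain}
\|TF\|_p^p-\|F\|_p^p=\int_\T\big(H_p(v,\rho t)-H_p(u,t)\big)\,dx .
\end{equation}

We begin with the upper bound. If $f=0$, then $TF=\rho F$. Otherwise we may assume that $\max(|a|,|b|)=1$. Then $\|F\|_p\geq1$ and $|u-v|\le\delta:=2\pi h$. At the points where $u+t\geq2\delta$, the quotient $(v+t)/(u+t)$ lies in $[1/2,3/2]$, and Lemma \ref{H} gives
$$H_p(v,\rho t)\le\rho H_p(v,t)\le\rho\,2^M\beta^2H_p(u,t)=H_p(u,t).$$
At the other points we have $u<2\delta$ and $H_p(v,\rho t)\le(v+t)^p\le(3\delta)^p$. The elementary inequality $|1-re(s)|\geq2|s|$, valid for $0\le r\le1$ and $|s|\le1/2$, shows that the set $\{u<2\delta\}$ has measure at most $2\delta$. Hence (\ref{gain}) is at most $2\delta(3\delta)^p\le Ch^{p+1}\|F\|_p^p$.

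For the lower bound we take $f(x)=1-e(x)$, so that $4|x|\le|f(x)|\le2\pi|x|$ for $|x|\le1/2$. Let $0<\eta\le1/2$ and $g=\eta h\,\mathbf 1_J$, where $J$ is the following interval of length $\eta h$.
\begin{itemize}
\item If $q_1>2$, then $J=[0,\eta h]$. On $J$ we have $u+t\le8\eta h$ and $v+\rho t\geq4h$.
\item If $q_2<2$, then $J=[-h-\eta h,-h]$. On $J$ we have $u+t\geq4h$ and $v+\rho t\le8\eta h$.
\end{itemize}
In both cases Lemma \ref{H} gives, on $J$ and for $q_1\le p\le q_2$,
$$\frac{H_p(v,\rho t)}{H_p(u,t)}\geq\beta^{-2}\rho^2(2\eta)^{-|p-2|},\qquad
H_p(v,\rho t)\geq\beta^{-1}(\rho\eta h)^2(4h)^{p-2}.$$
We fix $\eta$, independently of $h$ and $p$, so that the first bound is at least $2$. Then (\ref{gain}) is at least a constant times $h^{p+1}$. Since $|F|\le3$, we obtain $\|TF\|_p^p\geq(1+2ch^{p+1})\|F\|_p^p$ on $[q_1,q_2]$, for some $c>0$.

If we replace $g$ by a trigonometric polynomial close enough to it in $L^{q_2}$, this inequality persists on $[q_1,q_2]$ with $c$ in place of $2c$. We let $m_h$ be the symbol of $T$, restricted to the spectrum of the resulting polynomial $F$.
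\end{proof}

\subsection{Removing the small exponents}

\begin{lemma}\label{switch}
Let $2<r<q_1\le q_2<\infty$, and let $\kappa$ be the constant of Theorem \ref{bourgain}. For every finite multiplier $m$ there is a finite multiplier $m'$ such that
\begin{enumerate}
\item[i)] $[m']_p\le[m]_p$ for all $p$,
\item[ii)] $[m']_p\le\kappa^2[m]_2$ for $1\le p\le r$, and
\item[iii)] $[m']_p\geq\frac12[m]_p$ for $q_1\le p\le q_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda\subseteq\Z^d$ be the domain of $m$, and let $s=\#\Lambda$. By Theorem \ref{bourgain} there is a polynomial $D\neq0$ with finite spectrum $\Sigma_0\subseteq\Sigma$ such that $C_{q_2}s^2\|D\|_2\le\frac13\|D\|_{q_1}$. For a map $\pi:\Sigma_0\to\Lambda$ and $\lambda\in\Lambda$ put
$$D_\lambda(y)=s\sum_{\pi(j)=\lambda}\hat D(j)e(jy).$$
Choose the values $\pi(j)$ independently and uniformly at random. For each $y$, the difference $D_\lambda(y)-D(y)$ is then a sum of independent variables of mean zero, bounded by $s|\hat D(j)|$. Part ii) of Proposition \ref{prob} gives $\EE\|D_\lambda-D\|_{q_2}\le C_{q_2}s\|D\|_2$. So we can fix $\pi$ such that
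\begin{equation}\label{colour}
\sum_{\lambda\in\Lambda}\|D_\lambda-D\|_p\le\tfrac13\|D\|_p\qquad(q_1\le p\le q_2).
\end{equation}
Define
$$\Lambda'=\{(\pi(j),j):j\in\Sigma_0\}\subseteq\Z^{d+1},\qquad m'(\pi(j),j)=m(\pi(j)).$$

Let $G(x,y)\in\Trig_{\Lambda'}$. For fixed $y$ we have $G(\cdot,y)\in\Trig_\Lambda$, and $T_{m'}$ acts on this function as $T_m$. This gives i).

For fixed $x$, the function $G(x,\cdot)$ has its spectrum in $\Sigma$, and $T_{m'}$ multiplies its $j$th coefficient by $m(\pi(j))$. Thus, for $1\le p\le r$,
$$\|T_{m'}G(x,\cdot)\|_p\le\kappa\|T_{m'}G(x,\cdot)\|_2\le\kappa[m]_2\|G(x,\cdot)\|_2\le\kappa^2[m]_2\|G(x,\cdot)\|_p .$$
Integration in $x$ gives ii).

Finally, to $F\in\Trig_\Lambda$ we associate
$$F^\sharp(x,y)=\sum_{\lambda}\hat F(\lambda)e(\lambda\cdot x)D_\lambda(y)\in\Trig_{\Lambda'}.$$
Let $q_1\le p\le q_2$. Since $|\hat F(\lambda)|\le\|F\|_p$, it follows from (\ref{colour}) that $F^\sharp$ is within $\frac13\|F\|_p\|D\|_p$ of $F(x)D(y)$ in $L^p$. Hence
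$$\tfrac23\|F\|_p\|D\|_p\le\|F^\sharp\|_p\le\tfrac43\|F\|_p\|D\|_p .$$
As $T_{m'}F^\sharp=(T_mF)^\sharp$, this gives iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{peak}]
We may increase $M$ and decrease $\sigma$. So we assume that $M\geq q_2+\sigma$, and that $q_1-\sigma>2$ if $q_1>2$. Let $m_h$ be as in Lemma \ref{decreasing}, and put
$$\mu_h=m_h^{\otimes k},\qquad k=\lfloor h^{-(q_2+\sigma+1)}\rfloor .$$
By (\ref{basic}) we have $[\mu_h]_2=1$, and $[\mu_h]_p\le\exp(C)$ for $q_2+\sigma\le p\le M$. On the other hand,
$$\inf_{q_1\le p\le q_2}[\mu_h]_p\geq(1+ch^{q_2+1})^{k/q_2}\longrightarrow\infty\qquad(h\to0).$$
If $q_1>2$, we replace $\mu_h$ by the multiplier given by Lemma \ref{switch} with $r=q_1-\sigma$. The bound on $[q_2+\sigma,M]$ and the divergence on $[q_1,q_2]$ are preserved, and the norm becomes at most $\kappa^2$ on $[1,q_1-\sigma]$. All the upper bounds are independent of $h$. It remains to divide by a large constant and then take $h$ small.
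\end{proof}

\section{Sampling in a union of two shift-invariant spaces}\label{two}

We work in dimension $n=1$ until the last step of the proofs.

\subsection{From the torus to the line}

\begin{lemma}\label{transfer}
Let $m$ be a finite multiplier and $I\subseteq\R$ an open interval. There are a finite union $\Omega\subseteq I$ of compact intervals and a function $\tilde m\in C_c^\infty(I)$ such that the operator $T$ defined by $\widehat{Th}=\tilde m\hat h$ has the following properties for every $1\le p\le\infty$.
\begin{enumerate}
\item[i)] $\|Th\|_p\le3[m]_p\|h\|_p$ for all $h\in L^p(\R)$ with spectrum in $\Omega$.
\item[ii)] $\|Th\|_p\geq\frac13[m]_p\|h\|_p$ for some $h\ne0$ with $\hat h\in C_c^\infty(\operatorname{int}\Omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda\subseteq\Z^d$ be the domain of $m$. Fix $\w_*\in I$. Choose $\alpha\in\R^d$ with rationally independent coordinates, so small that the distinct points $\w_\lambda=\w_*+\lambda\cdot\alpha$, $\lambda\in\Lambda$, lie in $I$.

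For $F\in\Trig_\Lambda$, let $\|F\|_{p,R}$ be the norm of $s\mapsto F(s\alpha)$ in $L^p([0,R],ds/R)$. By the Kronecker--Weyl theorem, $\|F\|_{p,R}\to\|F\|_p$ as $R\to\infty$. The convergence is uniform in $p\in[1,\infty]$, because these functions of $p$ are monotone and their limit is continuous. It is also uniform for $F$ in bounded sets, because $\Trig_\Lambda$ is finite-dimensional and all these seminorms are dominated by $\|F\|_\infty$. So we can fix $R$ such that
\begin{equation}\label{weyl}
\tfrac34\|F\|_p\le\|F\|_{p,R}\le\tfrac54\|F\|_p\qquad(F\in\Trig_\Lambda,\ 1\le p\le\infty).
\end{equation}
Take $\delta>0$ such that $2\pi\delta R\,\#\Lambda\le\frac14$ and the intervals $[\w_\lambda-\delta,\w_\lambda+\delta]$ are disjoint and contained in $I$. Let $\Omega$ be their union, and let $\tilde m$ equal $m(\lambda)$ on a neighborhood of the interval around $\w_\lambda$.

A function $h\in L^p$ with spectrum in $\Omega$ can be written as $h(x)=\sum_\lambda h_\lambda(x)e(\w_\lambda x)$, where $h_\lambda\in L^p$ has its spectrum in $[-\delta,\delta]$. Put
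$$h^\flat(x,y)=\sum_\lambda h_\lambda(x)e(\lambda\cdot y),\qquad(x,y)\in\R\times\T^d,$$
and note that $\|h_\lambda\|_p\le\|h^\flat\|_p$. In the space $L^p(\R\times[0,R],dx\,ds/R)$ we compare the functions
$$h(x+s)\qquad\text{and}\qquad\sum_\lambda h_\lambda(x)e(\w_\lambda(x+s)).$$
The first has norm $\|h\|_p$. The second has modulus $|h^\flat(x,x\alpha+s\alpha)|$, so by (\ref{weyl}) its norm lies between $\frac34\|h^\flat\|_p$ and $\frac54\|h^\flat\|_p$. By Bernstein's inequality, their difference has norm at most $2\pi\delta R\sum\|h_\lambda\|_p\le\frac14\|h^\flat\|_p$. Therefore
$$\tfrac12\|h^\flat\|_p\le\|h\|_p\le\tfrac32\|h^\flat\|_p .$$
Since $(Th)^\flat(x,\cdot)=T_mh^\flat(x,\cdot)$, we obtain i). For ii), let $F$ attain $[m]_p$ and take $h_\lambda=\hat F(\lambda)\varphi$, where $0\ne\hat\varphi\in C_c^\infty(-\delta,\delta)$.
\end{proof}

\subsection{Construction of the generators}

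\begin{definition}
A \emph{block} is a triple $(m,\eps,N)$, where $m$ is a finite multiplier, $\eps\geq0$, and $N$ is a positive integer. Its \emph{gain} is the function
$$g(p)=N^{-1/p}\,\frac{[m]_p}{1+\eps[m]_p},\qquad1\le p\le\infty .$$
The block is \emph{simple} if $\eps=0$ and $N=1$. In that case $g(p)=[m]_p$.
\end{definition}

Only simple blocks are needed for Theorem \ref{thmB}. In the next proposition each block occupies its own frequency band. There the difference of two signals has a part that the samples see and a part that they miss, and the gain is the largest ratio of the second to the first, up to constants.

\begin{proposition}\label{build}
Let $(m_i,\eps_i,N_i)$, $i\geq1$, be blocks with gains $g_i$. Let $\nu=3$. If all the blocks are simple, we may also take $\nu=2$. There are Schwartz functions $\phi,\phi'$ on $\R$, each with orthonormal translates, and a set $\Psi$ of $\nu$ Schwartz functions such that, for $\chi^p=S^p(\phi)\cup S^p(\phi')$ and $1\le p\le\infty$,
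\begin{enumerate}
\item[i)] $Af=\{f(k/\nu)\}_{k\in\Z}$ for $f\in\chi^p$,
\item[ii)] $p\in\PP(\chi,\Psi)$ if $\sum_ig_i(p)<\infty$, and
\item[iii)] $p\notin\PP(\chi,\Psi)$ if $\sup_ig_i(p)=\infty$.
\end{enumerate}
If all the blocks are simple, then $\phi$ and $\phi'$ are band-limited.
\end{proposition}

\begin{proof}
Throughout the proof, constants are independent of $i$ and $N$. Consider the trigonometric polynomials
$$b_N(x)=\big(e(10x)-e(4x)\big)\Big(\frac1N\sum_{j=0}^{N-1}e\big(j(x-\tfrac1{12})\big)\Big)^2 .$$
They vanish on $\frac16\Z$ and have their spectrum in $[4,\infty)$. We have $|b_N|\le2$ and $\|b_N\|_{L^1(\T)}\le2/N$, while $|b_N(x)|\geq\sqrt2\cos^2(\pi/12)\geq1$ for $|x-\frac1{12}|\le\frac1{24N}$. So $\|b_N\|_{L^p(\T)}\asymp N^{-1/p}$. Splitting $\R$ into cosets of $\Z$ and using part i) of Proposition \ref{band}, we get
\begin{equation}\label{profile}
\|b_Nh\|_p\asymp N^{-1/p}\|h\|_p\qquad\text{for $h\in L^p(\R)$ with spectrum in }[0,\tfrac14].
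\end{equation}

\emph{The generators.} Let $\phi$ be a Meyer scaling function. Thus $\hat\phi$ is smooth, equals $1$ on $[-\frac13,\frac13]$, vanishes outside $[-\frac23,\frac23]$, and satisfies $\sum_k|\hat\phi(\w+k)|^2=1$.

We apply Lemma \ref{transfer} to $m_i$ and $I_i=(4^{-i}/2,4^{-i})$, and obtain $\Omega_i$, $\tilde m_i$ and $T_i$. Choose $w_i$ such that $\hat w_i$ is smooth and is nonzero exactly on $\operatorname{int}\Omega_i$. After multiplying the $w_i$ by small positive numbers, we may assume that the series
\begin{align*}
v(x)&=\sum_ie(x)w_i(x)+\sum_i\eps_ie(2x)T_iw_i(x)+\sum_ib_{N_i}(x)T_iw_i(x),\\
r(\w)&=\sum_i|\hat w_i(\w)|^2\Big(1+\big(\eps_i^2+\|b_{N_i}\|_{L^2(\T)}^2\big)|\tilde m_i(\w)|^2\Big)
\end{align*}
converge absolutely in every Schwartz seminorm, and that $r\le\frac12$. Define
$$\hat\phi_0=\sqrt{1-r}\;\hat\phi,\qquad\phi'=\phi_0+v .$$
The function $r$ is supported in $[0,\frac14]$, and $\hat\phi$ vanishes on $[0,\frac14]+k$ for $k\ne0$. So $\hat\phi_0$ is the product of $\hat\phi$ and a smooth periodic function without zeros. In particular $\phi_0\in S^1(\phi)$.

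For $\w\in[0,\frac14]$ we have $\sum_k|\widehat{\phi'}(\w+k)|^2=(1-r(\w))+r(\w)=1$. Outside $[0,\frac14]+\Z$ we have $\widehat{\phi'}=\hat\phi$. Hence the translates of $\phi'$ are orthonormal. If all the blocks are simple, the spectrum of $\phi'$ lies in $[-1,11]$.

\emph{The samples.} Every difference of two elements of $\chi^p$ has the form
$$f=u+\sum_kc_kt_kv,\qquad u\in S^p(\phi),\ c\in\ell^p,$$
and every such $f$ is a difference. Put
$$h_i=\sum_kc_kt_kw_i,\qquad h=\sum_ih_i,\qquad h'=\sum_i\eps_iT_ih_i .$$
Since $e(x)$ and $b_N(x)$ have period $1$, we have $f=f_0+f_1$, where
$$f_0=u+e(x)h+e(2x)h',\qquad f_1=\sum_ib_{N_i}T_ih_i .$$
The series in $i$ converge absolutely in $L^p$ and in $L^\infty$. The three terms of $f_0$ have their spectra in $[-\frac23,\frac23]$, $[1,\frac54]$ and $[2,\frac94]$. The function $f_1$ has its spectrum in $[4,\infty)$ and vanishes on $\frac16\Z$.

Let $\hat\psi$ be smooth, equal to $1$ on $[-1,\frac52]$ and supported in $[-2,3]$. We take $\Psi=\{\psi(\cdot-j/\nu):0\le j<\nu\}$. Then
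$$\langle f,\psi(\cdot-k/\nu)\rangle=f_0(k/\nu)=f(k/\nu)\qquad(k\in\Z),$$
which is i). The spectrum of $f_0$ lies in an interval of length $\frac{35}{12}<3$. If all the blocks are simple, then $h'=0$, and it lies in an interval of length $\frac{23}{12}<2$. By Proposition \ref{band}, and because the three spectra are separated,
\begin{equation}\label{seen}
\|Af\|_p\asymp\|f_0\|_p\asymp\|u\|_p+\|h\|_p+\|h'\|_p .
\end{equation}

\emph{Stability.} Let $\zeta\in C_c^\infty(\frac14,2)$ equal $1$ on $[\frac12,1]$. The Fourier multipliers $\zeta(4^i\w)$ are uniformly bounded on $L^p$. They send $h$ to $h_i$, and $h'$ to $\eps_iT_ih_i$. By Lemma \ref{transfer} and (\ref{seen}),
$$(1+\eps_i[m_i]_p)\|T_ih_i\|_p\le3[m_i]_p\big(\|h_i\|_p+\eps_i\|T_ih_i\|_p\big)\le C[m_i]_p\|Af\|_p .$$
Together with (\ref{profile}), this gives $\|f_1\|_p\le C\sum_ig_i(p)\,\|Af\|_p$. Now ii) follows from (\ref{seen}).

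\emph{Instability.} Fix $i$, and let $h^*$ be the function given by part ii) of Lemma \ref{transfer} for $T_i$. The quotient $\widehat{h^*}/\hat w_i$ belongs to $C_c^\infty(\operatorname{int}\Omega_i)$. Let $\sum c_ke(-k\w)$ be its periodization, so that $c\in\ell^1$, and take $u=0$. Then $h_i=h^*$, and $h_j=0$ for $j\ne i$. Consequently
$$0<\|f_0\|_p\le(1+3\eps_i[m_i]_p)\|h^*\|_p,\qquad\|f_1\|_p\geq C^{-1}N_i^{-1/p}[m_i]_p\|h^*\|_p .$$
It follows that $\|f\|_p\geq\big(g_i(p)/(3C)-1\big)\|f_0\|_p$. With (\ref{seen}), this proves iii).
\end{proof}

\subsection{The choice of the blocks}

\begin{lemma}\label{separate}
Let $X,K\subseteq[1,\infty)$ be disjoint compact sets, and let $L\geq1$. In each of the following cases there is a finite family of blocks whose gains satisfy $\max g\geq L$ at every point of $X$ and $\sum g\le1/L$ at every point of $K$.
\begin{enumerate}
\item[i)] $X\subseteq(2,\infty)$.
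\item[ii)] $X\subseteq[1,2)$, and $X$ lies to the left of $K$.
\item[iii)] $X\subseteq[1,2)$.
\item[iv)] $X=\{2\}$ and $K\subseteq[1,2)$.
\end{enumerate}
In cases \textup{i)} and \textup{ii)} the blocks can be taken simple.
\end{lemma}

\begin{proof}
In the first three cases, $X$ is covered by finitely many compact intervals that meet $X$ and avoid $K\cup\{2\}$. Since $L$ is arbitrary, it is enough to treat one such interval $[q_1,q_2]$. Choose $\sigma$ and $M$ such that $K\subseteq[1,q_1-\sigma]\cup[q_2+\sigma,M]$. In case ii) the set $K$ lies in the second of these intervals. So i) and ii) follow from Theorem \ref{peak}.

In case iii), choose $N$ such that $2LN^{1/q_1-1/p}\le1/L$ whenever $1\le p\le q_1-\sigma$. Put $\eps=N^{-1/q_1}/(2L)$, and let $m$ be given by Theorem \ref{peak} with $1/\eps$ in place of $L$. The gain of $(m,\eps,N)$ satisfies
\begin{align*}
g(p)&\le N^{-1/p}/\eps\le1/L&&\text{for }1\le p\le q_1-\sigma,\\
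g(p)&\geq N^{-1/q_1}/(2\eps)=L&&\text{for }q_1\le p\le q_2,\\
g(p)&\le[m]_p\le\eps\le1/L&&\text{for }q_2+\sigma\le p\le M .
\end{align*}

In case iv), take $\eps=0$ and the constant multiplier $LN^{1/2}$. The gain is $LN^{1/2-1/p}$, and we choose $N$ large.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thmA} and \ref{thmB}]
The conditions are necessary by Proposition \ref{nec}. For the converse, let $n=1$ first. By Proposition \ref{build}, it is enough to find a sequence of blocks such that
\begin{equation}\label{goal}
\sum_ig_i(p)<\infty\quad\text{for }p\in P,\qquad\sup_ig_i(p)=\infty\quad\text{for }p\notin P .
\end{equation}
For Theorem \ref{thmB} the blocks must be simple. The generators are then band-limited, so the union is regular.

If $P=[1,\infty]$ or $P=\emptyset$, we take the simple blocks with constant multipliers $m_i=0$ or $m_i=i$, respectively. In the other cases, a) and b) show that $P$ is the union of an increasing sequence of compact sets $K_j\subseteq[1,\infty)$. We treat four ranges of exponents in turn. For each range we give countably many blocks whose gains are summable at every point of $P$, and unbounded at every point of the range outside $P$. All these blocks together satisfy (\ref{goal}).

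\emph{The range $2<p<\infty$.} Let $d_j(p)=\min\{1,\operatorname{dist}(p,K_j\cup\{2\})\}$. For $j,l\geq1$ consider the disjoint compact sets
\begin{align*}
X_{j,l}&=\{p\in[1,j]:2^{-l}\le d_j(p)\le2^{1-l}\},\\
K_{j,l}&=\{p\in[1,j+l]:d_j(p)\notin(2^{-l-1},2^{2-l})\}.
\end{align*}
Since $2\notin X_{j,l}$, the set $X_{j,l}\cap(2,\infty)$ is compact. We apply part i) of Lemma \ref{separate} to this set and $K_{j,l}$, with $L=2^{j+l}$.

Let $p\in P$. Then $d_j(p)=0$ for all large $j$, and for each of the other $j$ we have $d_j(p)\in(2^{-l-1},2^{2-l})$ for at most three values of $l$. So $p\in K_{j,l}$ for all but finitely many pairs $(j,l)$, and the gains are summable at $p$. If instead $p\notin P\cup\{2,\infty\}$, then for every $j\geq p$ there is an $l$ with $p\in X_{j,l}$. So the gains are unbounded at each such $p>2$.

\emph{The range $1\le p<2$.} For Theorem \ref{thmA}, we repeat the same argument with $X_{j,l}\cap[1,2)$ and part iii) of the lemma. For Theorem \ref{thmB}, conditions c) and d) show that $[1,2]\setminus P$ is an interval in $[1,2)$, possibly empty, that lies to the left of $P$. We write it as an increasing union of compact sets $X_j$, and apply part ii) to $X_j$ and $K_j$ with $L=2^j$.

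\emph{The exponent $p=2$.} If $2\in P$, no blocks are needed. In Theorem \ref{thmB} this is always so, because $P\neq\emptyset$. If $2\notin P$, then $P\subseteq[1,2)$ by c), and we apply part iv) to $K_j$ with $L=2^j$.

\emph{The exponent $p=\infty$.} We apply part i) with $X=\{j+2\}$, $K=[1,j]$ and $L=2^j$. The gains are summable at every finite $p$. They are unbounded at $\infty$, because $[m]_\infty\geq[m]_{j+2}$ by (\ref{basic}).

This settles the case $n=1$. For $n>1$, we tensor $\phi$, $\phi'$ and the elements of $\Psi$ with $\varphi=\phi^{\otimes(n-1)}$. A difference of two signals is then $f=\sum_{k\in\Z^{n-1}}f_k\otimes t_k\varphi$, where the $f_k$ are differences of signals on the line. Since $\varphi\in W$ has orthonormal translates,
$$\|f\|_p\asymp\big\|\{\|f_k\|_p\}_k\big\|_p,\qquad\|Af\|_p=\big\|\{\|Af_k\|_p\}_k\big\|_p .$$
Hence the set of exponents does not change.
\end{proof}

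\begin{remark}
In these examples only the stability on the union depends on $p$. By (\ref{seen}), the operator $A$ is one-to-one on $\chi^p$ for every $p$. It is also $p$-stable on each of the two spaces for every $p$, because $\|u\|_p\asymp\|f\|_p$ when $f$ lies in one of them.

The closure of $S^2(\phi)+S^2(\phi')$ has length $2$. By the lower bound of \cite{AC09}, $2$-stability therefore requires two sampling functions. In view of c) and d), the number two in Theorem \ref{thmB} is minimal for these unions whenever $P\ne\emptyset$.
\end{remark}

\begin{remark}
Let $P$ satisfy a)--d), and put $\Omega=\bigcup_i\operatorname{int}\Omega_i$ and $\mu=\sum_i\tilde m_i$ for the simple blocks chosen above. The proof shows that the inequality
$$\|(\mu\hat h)^\vee\|_p\le C_p\|h\|_p\qquad\forall\,\hat h\in C_c^\infty(\Omega)$$
holds if and only if $p\in P$. So each of these sets is also the exact range of boundedness of a scalar Fourier multiplier on a translation-invariant space of functions on the line.
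\end{remark}

\section{Sufficient conditions for the independence of the exponent}\label{closed}

We now show that the examples need a non-closed sum, and that on the line their generators cannot decay exponentially. Case i) of the next theorem reduces to the known theory for one space \cite{AST01,AST05}. Its hypothesis can be checked with the formula for the Friedrichs angle in \cite{AC09}. For case ii) we adapt a factorization that is familiar for compactly supported generators (see \cite{Jia97}).

\begin{theorem}\label{indep}
Let $\Gamma$ be finite, and assume one of the following.
\begin{enumerate}
\item[i)] $S^2(\Phi_\gamma)+S^2(\Phi_\theta)$ is closed for all $\gamma,\theta\in\Gamma$.
\item[ii)] $n=1$, and every generator satisfies $|\phi(x)|\le C\exp(-a|x|)$ for some $a>0$.
\end{enumerate}
Then, for every finite set $\Psi\subseteq W$, the set $\PP(\chi,\Psi)$ is either empty or equal to $[1,\infty]$.
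\end{theorem}

The proof uses two lemmas.

\begin{lemma}\label{wiener}
Let $\Theta,\Psi\subseteq W$ be finite. Suppose that $S^2(\Theta)$ is closed and that $B_\Psi$ is $2$-stable on it. Then there is a matrix convolution operator $Y$ with entries in $\ell^1(\Z^n)$ such that $f=B_\Theta^*YB_\Psi f$ for all $f\in S^p(\Theta)$ and $1\le p\le\infty$. In particular, $B_\Psi$ is $p$-stable on $S^p(\Theta)$ for all $p$.
\end{lemma}

\begin{proof}
The cross-correlation $G=B_\Psi B_\Theta^*$ is a matrix convolution with entries in $\ell^1$. On $\ell^2$ it has closed range and the same kernel as $B_\Theta^*$. So $0$ is not an accumulation point of the spectrum of $G^*G$. By Wiener's lemma, $G^*G$ has the same spectrum in the algebra of matrix convolutions with entries in $\ell^1$. The holomorphic functional calculus then shows that the pseudo-inverse $(G^*G)^\dagger$ belongs to this algebra.

Let $Y=(G^*G)^\dagger G^*$. Then $YG$ is the orthogonal projection onto $(\ker B_\Theta^*)^\perp$, so $B_\Theta^*YG=B_\Theta^*$ on $\ell^2$. The identity extends to $\ell^\infty$, since all the series converge absolutely.
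\end{proof}

\begin{lemma}\label{factor}
Let $\Phi$ be a finite set of exponentially decaying functions on $\R$. There is a finite set $\Theta$ of exponentially decaying functions whose translates form a Riesz basis of the closure of $S^2(\Phi)$.
\end{lemma}

\begin{proof}
The transform $Z\phi(z)=\sum_kz^k\phi(\cdot+k)|_{[0,1)}$ identifies the exponentially decaying functions with the $L^\infty[0,1)$-valued functions that are holomorphic near the unit circle. For $|z|=1$, the vectors $Z\phi(z)\in L^2[0,1)$ are unitarily equivalent to the usual fibers. By the theory of fibers (see \cite{Bow00}), it is enough to find $\Theta$ such that $Z\Theta(z)$ is linearly independent at every point of the circle and has the same span as $Z\Phi(z)$ almost everywhere.

We start with a maximal subset $\Theta=\{\vartheta_j\}$ of $\Phi$ for which the Gram determinant of $Z\Theta(z)$ is not identically zero on the circle. This determinant is real analytic, so it has finitely many zeros, each of finite order. Away from them the two spans agree. At a zero $z_0$ there is a relation $\sum a_jZ\vartheta_j(z_0)=0$ with $a_{j_0}=1$ for some $j_0$. We replace $Z\vartheta_{j_0}(z)$ by the holomorphic function $(z-z_0)^{-1}\sum a_jZ\vartheta_j(z)$. This keeps the span for $z\neq z_0$ and divides the determinant by $|z-z_0|^2$. After finitely many steps no zeros are left.
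\end{proof}

\begin{proof}[Proof of Theorem \ref{indep}]
Fix $\gamma,\theta$, and let $\Phi=\Phi_\gamma\cup\Phi_\theta$. There is a finite set $\Theta\subseteq W$ such that $S^2(\Theta)$ is the closure of $S^2(\Phi)$. In case i) we take $\Theta=\Phi$, and in case ii) we use Lemma \ref{factor}.

The translates of $\Theta$ form a frame for $S^2(\Theta)$, so Lemma \ref{wiener} applies with $\Psi=\Theta$. It shows that $B_\Theta$ is $p$-stable on $S^p(\Theta)$ for all $p$. It also shows that each $\phi\in\Phi$ equals $B_\Theta^*YB_\Theta\phi\in S^1(\Theta)$, so $S^p(\Phi)\subseteq S^p(\Theta)$. Collecting the sets $\Theta$ for all the pairs $\gamma,\theta$, we see that $\chi$ is regular.

Suppose now that $\PP(\chi,\Psi)\neq\emptyset$. By Proposition \ref{nec}, $A$ is $2$-stable on each $S^2(\Phi)$, and hence on its closure $S^2(\Theta)$. By Lemma \ref{wiener}, $A$ is $p$-stable on $S^p(\Theta)$ for all $p$. Since there are finitely many pairs, the theorem follows.
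\end{proof}

Case ii) does not extend to the plane, even for smooth generators of compact support. We do not classify the sets of exponents for such generators, but the following example shows that they can be nontrivial.

\begin{example}
Let $\Theta=\{\vartheta_0,\vartheta_1,\vartheta_2\}\subseteq C_c^\infty((0,1)^2)$ be orthonormal. For $j=1,2$, let $\Delta_j$ be the second difference of step one in the $j$th variable, with symbol $s_j(\w)=4\sin^2(\pi\w_j)$. Put $\Delta=\Delta_1+\Delta_2$ and
$$\phi=\vartheta_0,\qquad\phi'=\vartheta_0+\Delta\vartheta_1+\Delta_1\vartheta_2,\qquad\Psi=\{\vartheta_0,\vartheta_1\}.$$
The translates of each generator form a Riesz sequence. We claim that $\PP(\chi,\Psi)=(1,\infty)$ for $\chi^p=S^p(\phi)\cup S^p(\phi')$.

The differences of signals are the functions $f=B_\Theta^*(c',\Delta c,\Delta_1c)$ with $c,c'\in\ell^p(\Z^2)$, and $Af=(c',\Delta c)$. So $A$ is $p$-stable if and only if
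\begin{equation}\label{lap}
\|\Delta_1c\|_p\le C\|\Delta c\|_p\qquad\forall\,c\in\ell^p(\Z^2).
\end{equation}
The function $\mu=s_1/(s_1+s_2)$ is smooth on $\T^2\setminus\{0\}$ and satisfies $|\partial^\alpha\mu(\w)|\le C_\alpha|\w|^{-|\alpha|}$ near $0$. Mikhlin's theorem gives (\ref{lap}) for $1<p<\infty$.

Suppose that (\ref{lap}) holds for $p=1$. For $\eps>0$ let $c_\eps=(\eps+\Delta)^{-1}\delta_0$. A Neumann series gives $\|c_\eps\|_1\le1/\eps$, so $\|\Delta c_\eps\|_1\le2$. Then the Fourier coefficients of $s_1/(\eps+s_1+s_2)$ are bounded in $\ell^1$. Letting $\eps\to0$, we find by Fatou's lemma that $\mu$ has summable Fourier coefficients. This is impossible, since $\mu$ has no limit at the origin. Hence $1\notin\PP(\chi,\Psi)$, and condition b) excludes $p=\infty$ as well.
\end{example}

\end{document}
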